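# Partially Observed Stochastic Shortest Path Problems on Compact Spaces: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study undiscounted control to termination under imperfect state information, with stage costs of either sign. For finite state, control and observation sets, Patek's theorem derives a unique bounded solution of Bellman's equation from two conditions: (1) some stationary policy terminates with probability one, and (2) every Markov policy that does not has unbounded expected cost from some prior. We allow compact metric state and control spaces and a Borel observation space. We assume weakly continuous information-state dynamics and a lower semicontinuous cost that is bounded for each fixed control. In this setting we prove that the two conditions are necessary and sufficient for a unique bounded solution. When they hold, value iteration converges uniformly and geometrically, as does a regularized policy iteration started from a policy of bounded cost. For continuous costs we find the exact worst-case rate of value iteration. If the hidden state space is finite, condition (2) need only be imposed on stationary policies. Examples show that this fails for a countable compact state space, and that neither compactness hypothesis can be dropped.

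## 1 Introduction

In a partially observed stochastic shortest path problem, a controller steers a hidden Markov chain to a terminal state at least expected total cost, using noisy observations. A policy is *proper* if it terminates with probability one from every prior. Patek [12, 13] assumes that a proper stationary policy exists and that every improper Markov policy, stationary or not, has unbounded expected cost from some prior. His main theorem [13, Proposition 2] concerns finite state, control and observation sets. It asserts that Bellman's equation has a unique bounded solution, that a stationary optimal policy exists, and that value and policy iteration converge pointwise. He leaves open the case of compact control sets and the continuity of the optimal cost.

We strengthen this theorem in four ways, under the continuity requirements of Assumption A below.

1. The state and control spaces may be any compact metric spaces, and the observation space any Borel space.
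2. The converse holds. Patek's conditions are equivalent to unique bounded solvability of Bellman's equation. They are also equivalent to pointwise convergence of value iteration from all constants to one finite limit.
3. Convergence is uniform and geometric. The optimal cost is continuous if the stage cost is continuous in the state. If the stage cost is jointly continuous, we determine the worst-case rate of value iteration exactly.
4. With finitely many hidden states, the infinite-cost condition is needed only for stationary policies, as in the perfect information theory of Bertsekas and Tsitsiklis [4].

Our result on policy iteration requires an initial policy of bounded cost, where [13] asks only for a proper one. Example 5 shows that properness alone is insufficient, even in the finite model.

### 1.1 Related Literature

Bertsekas and Tsitsiklis [4] treat finitely many perfectly observed states with compact control sets. James and Collins [11] extend that theory to Borel state spaces under the additional hypothesis that the optimal cost is bounded below. They give a sufficient condition for this hypothesis that covers countable state spaces. The space of information states is uncountable, and obtaining such a lower bound from Patek's conditions is the main difficulty here.

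Other results on general spaces restrict the sign of the cost or the class of policies. Feinberg, Kasyanov and Zgurovsky [10] study partially observed problems with discounted or nonnegative costs, and we use their criterion for weak continuity. Bertsekas [2] studies infinite-state shortest path problems with nonnegative costs. Peng, Stachurski and Yeh [14] prove geometric convergence under a long-run discount condition, which for shortest path problems excludes improper policies. We allow negative costs and improper policies together.

Several of our tools are borrowed. Geometric convergence from a strict subsolution is Du's argument for monotone concave operators [8]. Lemma 3 adapts the vanishing discount method of Schäl [16] and of Feinberg, Kasyanov and Zadoianchuk [9], adding a penalty for termination. Concavity in the information state, used at the end of that lemma, is a classical tool for average cost problems; see Platzman [15]. The regularization of policy iteration is due to Vega-Amaya and Luque-Vásquez [17] in the discounted case. The rate in Proposition 3 is a nonlinear spectral radius of the kind studied by Akian, Gaubert and Nussbaum [1]. The central new step is the construction, in Lemmas 3 and 4, of one improper policy whose costs are bounded above from all priors simultaneously.

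### 1.2 Outline

Section 2 defines the model and solves it under a pair of drift inequalities. Section 3 proves that these inequalities are equivalent to Patek's conditions, which gives the main result, Proposition 2. Section 4 contains examples that mark the limits of the result, and Section 5 concludes.

## 2 Formulation

The hidden state $i_t$ lies in $S\cup\{\Omega\}$, where $\Omega$ is absorbing and cost-free. Applying the control $u\in U$ at $i\in S$ costs $g(i,u)\in\mathbb R$ and produces a new state $j$ with law $p(\cdot\mid i,u)$. If $j\in S$, an observation in $Z$ is drawn from $q(\cdot\mid j,u)$. Both $p$ and $q$ are Borel stochastic kernels. The termination time is $\tau=\inf\{t:i_t=\Omega\}$.

Let $X$ be the set of probability measures on $S$ with the weak topology, and let $e_i$ be the point mass at $i$. The *information state* $x_t\in X$ is the law of $i_t$ given the prior, the past controls and observations, and the event $\{\tau>t\}$. Controls applied after termination have no effect, so the controller can use $x_t$ whether or not termination is announced (compare [7]).

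The usual reduction [3, Chapter 10] gives a substochastic kernel $P(\cdot\mid x,u)$ on $X$ for the next information state. The expected stage cost and the probability of terminating in one stage are

$$c(x,u)=\int g(i,u)\,x(di),\qquad \kappa(x,u)=1-P(X\mid x,u).$$

We write $P_uf(x)=\int f(y)\,P(dy\mid x,u)$ and abbreviate "lower semicontinuous" to lsc. The following assumption is in force throughout Sections 2 and 3.

**Assumption A** *The spaces $S$ and $U$ are nonempty, compact and metric, and $Z$ is a Borel subset of a Polish space. The cost $g$ is lsc on $S\times U$, and $\sup_i g(i,u)<\infty$ for each $u$. For every continuous $f:X\to\mathbb R$, the function $(x,u)\mapsto P_uf(x)$ is continuous.*

Regard $\Omega$ as an isolated point. By [10, Theorem 3.7], the last requirement holds whenever $p$ is weakly continuous and $q$ is continuous in total variation. It also holds when $p$ is weakly continuous and the new state is observed exactly, since then $P_uf(x)=\int\!\int_S f(e_j)\,p(dj\mid i,u)\,x(di)$. Every finite model satisfies Assumption A.

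Under Assumption A, the space $X$ is compact and metrizable, and we fix a metric $d$ on it. The function $\kappa$ is continuous, and $c$ is lsc and bounded below.

Let $M$ be the set of Borel maps $\mu:X\to U$, and let $\bar M$ be the set of Markov policies $\pi=(\mu_0,\mu_1,\dots)$ with $\mu_t\in M$. We identify $\mu\in M$ with the stationary policy that repeats it. If $Z$ is countable, all integrals against $P$ are sums, and measurability of decision maps may be dropped, as in [13]. A policy is *proper* if $\Pr_x^\pi(\tau<\infty)=1$ for every $x\in X$, and *improper* otherwise.

### 2.1 Dynamic Programming Formulation

Let $\mathcal J_B$ be the space of all bounded real functions on $X$, with the supremum norm $\|\cdot\|$. Let $\mathcal J_L$ be its closed subset of lsc functions. For $\mu\in M$, put $c_\mu(x)=c(x,\mu(x))$ and $P_\mu f(x)=P_{\mu(x)}f(x)$, and define

$$T_\mu J=c_\mu+P_\mu J,\qquad TJ(x)=\inf_{u\in U}\big[c(x,u)+P_uJ(x)\big].$$

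If $J\in\mathcal J_B$ is not Borel, we use the outer integral, which is the infimum of the integrals of its bounded Borel majorants. Thus $T$ maps $\mathcal J_B$ into itself. We need four standard properties.

(i) **(Monotonicity)** If $J\le J'$, then $TJ\le TJ'$ and $T_\mu J\le T_\mu J'$.

(ii) **(Cost Shifting)** For constants $r\ge0$, we have $T(J+r)\le TJ+r$ and $T(J-r)\ge TJ-r$. Hence $T$ is nonexpansive.

(iii) **(Concavity)** For bounded Borel $J,J'$ and $\lambda\in[0,1]$, we have $T(\lambda J+(1-\lambda)J')\ge\lambda TJ+(1-\lambda)TJ'$.

(iv) **(Semicontinuity)** If $f$ is lsc and bounded below, then $P_uf(x)$ is lsc in $(x,u)$. If a function from $X\times U$ to $(-\infty,\infty]$ is lsc, then its minimum over $u$ is lsc and is attained by some $\mu\in M$ [3, Propositions 7.31–7.33].

By (iv), for each $J\in\mathcal J_L$ we have $TJ\in\mathcal J_L$ and $TJ=T_\mu J$ for some $\mu\in M$.

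The $N$-stage cost, the total cost and the optimal cost are

$$J_\pi^N=T_{\mu_0}\cdots T_{\mu_{N-1}}0,\qquad J_\pi=\liminf_{N\to\infty}J^N_\pi,\qquad J^*=\inf_{\pi\in\bar M}J_\pi .$$

Note that $P_{\mu_0}\cdots P_{\mu_{t-1}}1(x)=\Pr_x^\pi(\tau>t)$.

### 2.2 Problems with a Strict Subsolution

We first solve the problem under two drift inequalities.

**Assumption B**

*(a) There are $\bar\mu\in M$, taking finitely many values, and $L\in\mathcal J_L$ with $L\ge1$, such that $1+P_{\bar\mu}L\le L$.*

*(b) There are $V\in\mathcal J_L$ and $\delta>0$ such that $TV\ge V+\delta$.*

Part (a) gives $E^{\bar\mu}_x[\tau]\le L(x)$, so $\bar\mu$ is proper. Whenever (a) holds, we fix $G\ge1$ such that $c\ge-G$ and $c_{\bar\mu}\le G$. Then, for every constant $r\ge0$,

$$T_{\bar\mu}(GL+r)\le GL+r. \tag{1}$$

**Lemma 1** *Let Assumption B(b) hold.*

1. *For all $\pi\in\bar M$, $x\in X$ and $N$, we have $J_\pi^N(x)\ge\delta\,E_x^\pi[\min(\tau,N)]-2\|V\|$.*
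2. *If $\mu\in M$ and $J_\mu$ is bounded above, then $J_\mu$ is a bounded Borel fixed point of $T_\mu$, and $\|P_\mu^N1\|\to0$ geometrically.*
3. *If $\mu\in M$ and $T_\mu F\le F$ for a bounded Borel function $F$, then $J_\mu\le T_\mu F$.*

**Proof.** Put $\tilde c_\mu=c_\mu+P_\mu V-V$, so that $\tilde c_\mu\ge\delta$. Telescoping gives

$$J_\pi^N=V-P_{\mu_0}\cdots P_{\mu_{N-1}}V+\sum_{t<N}P_{\mu_0}\cdots P_{\mu_{t-1}}\tilde c_{\mu_t}, \tag{2}$$

which proves part 1.

For part 2, let $w=\sum_{t\ge0}P_\mu^t\tilde c_\mu$. By (2), $\delta\le w\le J_\mu+2\|V\|$, so $w$ is bounded. Since $w=\tilde c_\mu+P_\mu w$, we have $P_\mu w\le(1-\delta/\|w\|)w$. Hence $P_\mu^N1\le\delta^{-1}P_\mu^Nw$ decays uniformly and geometrically. Now (2) gives $J_\mu=V+w$, and $T_\mu J_\mu=V+\tilde c_\mu+P_\mu w=J_\mu$.

For part 3, monotonicity gives $J_\mu^N+P_\mu^NF=T_\mu^NF\le T_\mu F\le F$ for $N\ge1$. So $J_\mu\le2\|F\|$, and part 2 shows that $P^N_\mu F\to0$. Let $N\to\infty$. **Q.E.D.**

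**Proposition 1** *Under Assumptions A and B, the following statements hold.*

1. *$J^*$ belongs to $\mathcal J_L$ and is the only fixed point of $T$ in $\mathcal J_B$. It is continuous if $g(\cdot,u)$ is continuous for each $u$, and in particular if $S$ is finite.*
2. *An optimal stationary policy exists, and $\mu\in M$ is optimal if and only if $T_\mu J^*=TJ^*$. For each such $\mu$, $\sup_x\Pr_x^\mu(\tau>N)$ decays geometrically.*
3. *(Value Iteration) For each $r\ge0$ there are $K<\infty$ and $\gamma\in(0,1)$ such that $\|T^kJ-J^*\|\le K\gamma^k$ for all $k$ and all $J$ with $\|J\|\le r$.*
4. *(Policy Iteration) Let $\mu_0\in M$ have bounded cost, as $\bar\mu$ does. At step $k$, let $F_k$ be either $J_{\mu_k}$ or its largest lsc minorant, and let $\mu_{k+1}\in M$ satisfy $T_{\mu_{k+1}}F_k=TF_k$. Then $J^*\le J_{\mu_k}\le T^kJ_{\mu_0}$, so $J_{\mu_k}\to J^*$ uniformly and geometrically.*

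In part 4, the policy $\mu_{k+1}$ always exists for the second choice of $F_k$, by (iv). It exists for the first choice when $U$ is finite.

**Proof.** By (ii), subtracting a positive constant from $V$ preserves B(b), so we may assume $V\le0$. Fix $r\ge0$ and put

$$\underline J_k=T^k(V-r),\qquad \overline J_k=T^k(GL+r).$$

By B(b), (1) and monotonicity, $\underline J_k$ increases, $\overline J_k$ decreases, and $\underline J_k\le T^kJ\le\overline J_k$ whenever $\|J\|\le r$.

Let $K=\|\overline J_0-\underline J_0\|+\delta$ and $\gamma=1-\delta/K$. For every $k$,

$$T\underline J_0\ge\underline J_0+\delta\ge\gamma\underline J_0+(1-\gamma)\overline J_k. \tag{3}$$

We claim that $\underline J_k\ge\gamma^k\underline J_0+(1-\gamma^k)\overline J_k$. This is trivial for $k=0$. If it holds for $k$, then (i), (iii) and (3) give

$$\underline J_{k+1}\ge\gamma^kT\underline J_0+(1-\gamma^k)\overline J_{k+1}\ge\gamma^{k+1}\underline J_0+(1-\gamma^{k+1})\overline J_{k+1}.$$

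The claim implies $0\le\overline J_k-\underline J_k\le K\gamma^k$. Both sequences therefore converge uniformly to one function $J^\infty\in\mathcal J_L$, which is a fixed point by (ii). Since $J^\infty=\lim_k T^k0$, it does not depend on $r$. It attracts every $J\in\mathcal J_B$ at the stated rate, so it is the only bounded fixed point.

For each $\pi$ we have $J_\pi^N\ge T^N0$, and hence $J^*\ge J^\infty$. By (iv), some $\mu\in M$ satisfies $T_\mu J^\infty=J^\infty$. By Lemma 1, every such $\mu$ has $J_\mu\le J^\infty$ and terminates at a uniform geometric rate. Thus $J^*=J^\infty$ and every such $\mu$ is optimal. Conversely, if $J_\mu=J^*$, then Lemma 1(2) gives $T_\mu J^*=J^*=TJ^*$.

Suppose each $g(\cdot,u)$ is continuous. For continuous $J$, the function $TJ$ is lsc and is an infimum of continuous functions, so it is continuous. The uniform limit $J^*$ of $T^k0$ is then continuous. This proves parts 1–3.

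For part 4, the cost of $\bar\mu$ is bounded by (1) and Lemma 1. Suppose $J_{\mu_k}$ is bounded. Then $TF_k\le TJ_{\mu_k}\le T_{\mu_k}J_{\mu_k}=J_{\mu_k}$. If $F_k$ is the largest lsc minorant of $J_{\mu_k}$, then $TF_k$ is also an lsc minorant. So $TF_k\le F_k$ for either choice. Lemma 1(3) gives $J_{\mu_{k+1}}\le TF_k\le TJ_{\mu_k}$, and induction completes the proof. **Q.E.D.**

## 3 Analysis of the General Case

We now turn to the hypothesis of [13].

**Assumption C** *A proper stationary policy exists. For every improper $\pi\in\bar M$, there is $x\in X$ such that $\limsup_NJ^N_\pi(x)=\infty$.*

This assumption contains no uniformity in the prior and no lower bound on costs. Also, the prior from which the cost diverges need not be one from which termination fails. To contradict it, we must therefore control the cost of an improper policy from every prior.

The next two lemmas describe what happens when either part of Assumption B fails.

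**Lemma 2** *If B(a) fails, there is a nonempty closed set $D\subset X$ such that $P(D\mid x,u)=1$ for all $x\in D$ and $u\in U$.*

**Proof.** Let $u_1,u_2,\dots$ be dense in $U$. Define $Q_kf=\min_{l\le k}P_{u_l}f$ and $W_k=Q_k^k1$. The functions $W_k$ are continuous, take values in $[0,1]$, and satisfy

$$W_{k+1}\le Q_kW_k\le W_k. \tag{4}$$

By finite-horizon dynamic programming, $W_k(x)$ is the least value of $\Pr_x(\tau>k)$ attainable with the controls $u_1,\dots,u_k$. One $k$-stage Markov policy attains it for all $x$.

Suppose $\|W_k\|<1$ for some $k$. Repeating that policy gives $E_x[\tau]\le k/(1-\|W_k\|)$. Let $L_0=0$ and $L_{m+1}=1+Q_kL_m$. Then $L_m(x)$ is the least value of $E_x[\min(\tau,m)]$ with these controls, so it obeys the same bound. The continuous functions $L_m$ increase to some $L\in\mathcal J_L$, and monotone convergence gives $L=1+Q_kL$. Choosing the minimizing control of least index defines a map $\bar\mu$ satisfying B(a), a contradiction.

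Hence the compact sets $D_k=\{W_k=1\}$ are nonempty. They decrease, so $D=\bigcap_kD_k$ is nonempty and closed. For $x\in D$ and $l\le k$, (4) gives $P_{u_l}W_k(x)=1$, and so $P(D_k\mid x,u_l)=1$. Letting $k\to\infty$ gives $P(D\mid x,u_l)=1$ for every $l$. Since $D$ is closed, $P(D\mid x,u)$ is upper semicontinuous in $u$. It therefore equals one for all $u$. **Q.E.D.**

**Lemma 3** *If B(b) fails, there are an lsc function $h:X\to[0,\infty]$, a point $x^*$ with $h(x^*)=0$, and $\nu\in M$ such that*

$$\kappa(x,\nu(x))=0\quad\text{and}\quad T_\nu h(x)\le h(x)\qquad\text{whenever }h(x)<\infty. \tag{5}$$

*If $S$ is finite, $h$ is bounded on $\{h<\infty\}$.*

**Proof.** For $k\ge1$, we discount by $\beta_k=k/(k+1)$ and charge a penalty $k$ for termination. By (iv) and the contraction principle, there is a unique $Y_k\in\mathcal J_L$ with

$$Y_k(x)=\min_u\big[c(x,u)+k\kappa(x,u)+\beta_kP_uY_k(x)\big]. \tag{6}$$

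Let $\alpha_k=\min_xY_k(x)$.

We first show that $\alpha_k\le0$. Otherwise put $V=Y_k-(k+1)$. Suppressing the arguments $(x,u)$, we have

$$\begin{aligned}c+P_uV&=[c+k\kappa+\beta_kP_uY_k]+(1-\beta_k)P_uY_k+\kappa-(k+1)\\&\ge V+(1-\beta_k)\alpha_k(1-\kappa)+\kappa\\&\ge V+\min\{(1-\beta_k)\alpha_k,\,1\}.\end{aligned}$$

This is B(b), a contradiction.

Put $h_k=Y_k-\alpha_k$, a nonnegative function with minimum zero. Because $\alpha_k\le0$, we have $\beta_kP_uY_k\ge\beta_kP_uh_k+\alpha_k$. Thus (6) gives

$$h_k(x)\ge\min_u\big[c(x,u)+k\kappa(x,u)+\beta_kP_uh_k(x)\big]. \tag{7}$$

To pass to the limit, define

$$\phi_n(x)=\inf\{h_k(y)+n\,d(x,y):k\ge n,\ y\in X\},\qquad h=\sup_n\phi_n.$$

The functions $\phi_n$ are nonnegative and Lipschitz, they increase with $n$, and $\phi_n\le h_k$ for $k\ge n$. In particular $h$ is lsc. The compact sets $\{\phi_n=0\}$ are nonempty and decreasing, so they have a common point $x^*$, and $h(x^*)=0$.

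Fix $x$ with $h(x)<\infty$. Choose $k_n\ge n$ and $y_n\in X$ such that

$$h_{k_n}(y_n)+n\,d(x,y_n)\le h(x)+1/n. \tag{8}$$

Then $y_n\to x$. Let $v_n$ attain the minimum in (7) for $k_n$ and $y_n$, and pass to a subsequence along which $v_n\to v\in U$. For fixed $m$ and $n\ge m$,

$$c(y_n,v_n)+k_n\kappa(y_n,v_n)+\beta_{k_n}P_{v_n}\phi_m(y_n)\le h(x)+1/n.$$

Since $c$ is bounded below and $k_n\to\infty$, we get $\kappa(x,v)=0$. Lower semicontinuity of $c$ and Assumption A give $c(x,v)+P_v\phi_m(x)\le h(x)$. Letting $m\to\infty$ gives $c(x,v)+P_vh(x)\le h(x)$.

Now consider the function equal to $c(x,u)+P_uh(x)$ on the closed set $\{\kappa=0\}$ and to $\infty$ elsewhere. It is lsc. By (iv) it has a minimizer $\nu\in M$, and this $\nu$ satisfies (5).

Finally, let $S$ be finite. A bounded concave Borel function $f$ on $X$ has a positively homogeneous concave extension to $\mathbb R_+^S$. With $\lambda_u=\sum_jq(\cdot\mid j,u)$, Bayes' rule gives

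$$P_uf(x)=\int f\big(x\,\Gamma_u(z)\big)\,\lambda_u(dz),\qquad \Gamma_u(z)_{ij}=p(j\mid i,u)\,\frac{dq(\cdot\mid j,u)}{d\lambda_u}(z).$$

So $P_uf$ is concave. Since $c$ and $\kappa$ are linear in $x$, the contraction in (6) preserves concavity. Hence every $h_k$ is concave.

Let $h(x)<\infty$, and let $\varepsilon$ be half the smallest positive coordinate of $x$. Take any $y\in X$ whose support is contained in that of $x$. For large $n$, the points in (8) satisfy $y_n\ge\varepsilon y$ coordinatewise, so $y_n=\varepsilon y+(1-\varepsilon)y_n'$ with $y_n'\in X$. Concavity and nonnegativity give

$$\varepsilon\phi_n(y)\le\varepsilon h_{k_n}(y)\le h_{k_n}(y_n)\le h(x)+1/n.$$

Therefore $h(y)\le h(x)/\varepsilon$. Choose one point $x$ for each of the finitely many supports that occur in $\{h<\infty\}$. The resulting bounds cover the whole set. **Q.E.D.**

The policy $\nu$ never terminates from $x^*$, but it may have infinite cost from other priors. Using $\bar\mu$ outside $\{h<\infty\}$ does not cure this, since the expected value of $h$ on entering that set may be infinite. We instead use $\nu$ only below a threshold that grows with time.

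**Lemma 4** *If B(a) holds and B(b) fails, there is an improper $\pi\in\bar M$ with $\sup_{N,x}J_\pi^N(x)<\infty$. If $S$ is finite, $\pi$ can be chosen stationary.*

**Proof.** Take $h$, $x^*$ and $\nu$ from Lemma 3. Put

$$H=\|L\|,\qquad\theta=1+\frac1{2H},\qquad a_t=8G(2H+1)^2\theta^t,$$

and define

$$A_t=\{h>a_tL\},\qquad\Phi_t=\min\{h,a_tL\}.$$

Let $\mu_t=\bar\mu$ on $A_t$ and $\mu_t=\nu$ elsewhere, and let $\pi=(\mu_0,\mu_1,\dots)$. We claim that

$$T_{\mu_t}\Phi_{t+1}+\tfrac14a_t\mathbf 1_{A_t}\le\Phi_t. \tag{9}$$

Outside $A_t$ we have $\Phi_t=h<\infty$. Since $\Phi_{t+1}\le h$ everywhere, (9) follows there from (5). On $A_t$, we use $\Phi_{t+1}\le\theta a_tL$, B(a) and $a_t\ge4G$ to obtain

$$T_{\bar\mu}\Phi_{t+1}\le G+\theta a_t(L-1)\le G+a_tL-\tfrac12a_t\le\Phi_t-\tfrac14a_t.$$

Iterating (9) and using $\Phi_N\ge0$ gives

$$J_\pi^N(x)+\tfrac14\sum_{t<N}a_t\Pr\nolimits_x^\pi(\tau>t,\ x_t\in A_t)\le\Phi_0(x)\le a_0H. \tag{10}$$

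Thus the costs of $\pi$ are uniformly bounded above.

At $x^*$ we have $\Phi_0(x^*)=0$ and $J_\pi^{t+1}(x^*)\ge-G(t+1)$. Taking $N=t+1$ in (10) gives

$$\Pr\nolimits_{x^*}^\pi(\tau>t,\ x_t\in A_t)\le 4G(t+1)/a_t.$$

By (5), the transition at stage $t$ can terminate the process only if $x_t\in A_t$. Since $\sum_{t\ge0}(t+1)\theta^{-t}=(2H+1)^2$,

$$\Pr\nolimits_{x^*}^\pi(\tau<\infty)\le\sum_{t\ge0}\frac{4G(t+1)}{a_t}=\frac12 .$$

So $\pi$ is improper.

Now let $S$ be finite. Put $D=\{h<\infty\}$ and $b=\sup_Dh<\infty$. By (5), under $\nu$ the information state stays in $D$ forever, without termination. Let $\mu=\nu$ on $D$ and $\mu=\bar\mu$ elsewhere. This stationary policy is improper.

Let $\Phi=h$ on $D$ and $\Phi=GL+b$ elsewhere, so that $0\le\Phi\le GL+b$. Then $T_\mu\Phi\le\Phi$, by (5) on $D$ and by (1) outside $D$. Hence $J^N_\mu\le T_\mu^N\Phi\le GH+b$ for every $N$. **Q.E.D.**

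We can now prove the main result.

**Proposition 2** *Under Assumption A, the following statements are equivalent.*

1. *Assumption C holds.*
2. *Assumption B holds.*
3. *$T$ has exactly one fixed point in $\mathcal J_B$.*
4. *There is a real-valued function on $X$ to which $T^kJ$ converges pointwise for every constant function $J$.*

*If $S$ is finite, they are also equivalent to the following.*

5. *A proper stationary policy exists, and every improper stationary policy $\mu$ has $\limsup_NJ_\mu^N(x)=\infty$ for some $x\in X$.*

*When these statements hold, so do all the conclusions of Proposition 1.*

**Proof.** Suppose statement 1 holds. No policy terminates from the set $D$ of Lemma 2, so the existence of a proper policy implies B(a). Lemma 4 then implies B(b). For finite $S$, the stationary case of Lemma 4 gives the same conclusion from statement 5.

Suppose statement 2 holds. Then $\bar\mu$ is proper. An improper policy has $E_x^\pi[\tau]=\infty$ for some $x$, and $J_\pi^N(x)\to\infty$ by Lemma 1(1). This gives statements 1 and 5. Proposition 1 gives statements 3 and 4.

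It remains to show that statements 3 and 4 both fail when Assumption B fails. For statement 3, we may suppose that a bounded fixed point $J$ exists. It is enough to find $F\in\mathcal J_B$ with

$$F\le J,\qquad F\ne J,\qquad TF\le F. \tag{11}$$

Indeed, by (i) and (ii), $T$ then maps the set of functions between $J-\|J-F\|$ and $F$ into itself. This set is a complete lattice. The Knaster–Tarski theorem gives a fixed point in it, which differs from $J$.

Suppose first that B(a) fails, and take $D$ from Lemma 2. The function $F=J-\mathbf 1_D$ satisfies $TF=J-1$ on $D$ and $TF\le J$ everywhere, so (11) holds. Also, for each constant $r$, induction gives $T^kr=T^k0+r$ on $D$. This rules out statement 4.

Suppose next that B(b) fails, and take $h$ from Lemma 3. By (5), for every constant $r$ and every $F\in\mathcal J_B$,

$$F\le h-r\quad\Longrightarrow\quad TF\le h-r. \tag{12}$$

With $r=\|J\|+1$, the bounded function $F=\min\{J,h-r\}$ therefore satisfies $TF\le F$. Since $F(x^*)=-r<J(x^*)$, (11) holds. Moreover, (12) gives $[T^k(-r)](x^*)\le-r$ for all $k$ and $r$. A common limit would thus equal $-\infty$ at $x^*$, which rules out statement 4. **Q.E.D.**

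For continuous costs, the asymptotic rate of value iteration depends only on the optimal controls. For $\eta\ge0$, define

$$\Delta(x,u)=c(x,u)+P_uJ^*(x)-J^*(x),\qquad R_\eta f(x)=\sup_{u:\,\Delta(x,u)\le\eta}P_uf(x).$$

Then $s_k=\|R_0^k1\|$ is the largest probability of surviving $k$ stages using only controls that attain the minimum in Bellman's equation. Since $s_{k+m}\le s_ks_m$, the limit $\rho=\lim_k s_k^{1/k}$ exists.

**Proposition 3** *Let Assumptions A and C hold, and let $g$ be continuous. Then $\rho<1$, and*

$$\limsup_{k\to\infty}\|T^kJ-J^*\|^{1/k}\le\rho\qquad\text{for every }J\in\mathcal J_B.$$

*If $J\le J^*-\varepsilon$ for some $\varepsilon>0$, the limit exists and equals $\rho$.*

**Proof.** The function $\Delta$ is continuous, and $\min_u\Delta(x,u)=0$. Integration against $P$ preserves joint upper semicontinuity of bounded functions [3, Proposition 7.31]. So does maximization over $u$ subject to the closed constraint $\Delta\le\eta$. By induction, $(\eta,x)\mapsto R_\eta^m1(x)$ is upper semicontinuous. Since $X$ is compact, $\|R_\eta^m1\|\downarrow s_m$ as $\eta\downarrow0$.

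Let $f:X\to[0,1]$ be Borel and $\varepsilon>0$. We have

$$T(J^*\pm\varepsilon f)=J^*+\inf_u\,[\Delta(\cdot,u)\pm\varepsilon P_uf].$$

Restricting the infimum to controls with $\Delta=0$ gives

$$T(J^*+\varepsilon f)\le J^*+\varepsilon R_\eta f,\qquad T(J^*-\varepsilon f)\le J^*-\varepsilon R_0f. \tag{13}$$

If $\varepsilon\le\eta$, then $\Delta-\varepsilon P_uf\ge0$ for controls with $\Delta>\eta$, and so

$$T(J^*-\varepsilon f)\ge J^*-\varepsilon R_\eta f. \tag{14}$$

Iterating (14) and the first inequality in (13) shows that

$$\|T^mJ-J^*\|\le\|R_\eta^m1\|\,\|J-J^*\|\qquad\text{whenever }\|J-J^*\|\le\eta.$$

For $\eta>0$, every value iteration sequence enters this ball and stays there. Its upper rate is therefore at most $\|R_\eta^m1\|^{1/m}$. Let $\eta\downarrow0$ and then $m\to\infty$ to obtain the upper bound.

If $J\le J^*-\varepsilon$, iterating the second inequality in (13) gives $\|T^kJ-J^*\|\ge\varepsilon s_k$. This proves equality, and Proposition 1(3) then implies $\rho<1$. **Q.E.D.**

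### 3.1 Discussion

Propositions 1 and 2 settle the two questions from [13] mentioned in the introduction. A third question there asks whether $T$ is a one-stage contraction when termination is inevitable. Suppose that every policy in $\bar M$ is proper, and apply Proposition 2 to the cost $g\equiv-1$. The negative of the resulting optimal cost is a bounded continuous function $w$ with $w=1+\max_uP_uw$. Hence $P_uw\le(1-1/\|w\|)w$ for all $u$. For any cost satisfying Assumption A, the operator $T$ is therefore a contraction in the norm $\|J/w\|$. This choice of weight is classical in finite models [5]; see also [14].

The structure of information states was used only for the stationary case of Lemmas 3 and 4. The equivalence of statements 1–4 therefore holds for any perfectly observed model with compact metric state and control spaces whose cost and kernel satisfy the requirements of Assumption A. In that setting, the lower bound assumed in [11] follows from Assumption C.

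The proof in [13] relies on two observations stated just before its Proposition 2. One treats a proper policy as though it terminated at a uniform rate. The other takes a finite lower bound from the perfectly observed problem. Examples 4 and 5 show that neither follows from Assumption C, even with two hidden states. Our proofs use neither.

## 4 Examples

### 4.1 Sharpness of the Hypotheses

**Example 1 (Stationary policies do not suffice for infinite $S$).** Let $S=\{0,1,2,\dots\}\cup\{\infty,*\}$, where $k\to\infty$ in the usual sense and $*$ is isolated. Each new state is observed exactly. The controls are *stop* and *go*.

- At $*$, either control leads at no cost to $k\ge0$ with probability $\sigma_k=1/((k+1)(k+2))$.
- At every other state, *stop* terminates at no cost.
- At $\infty$, *go* costs $1$ and leaves the state unchanged.
- At $k\ge1$, *go* costs $1$ and leads to $k-1$.
- At $0$, *go* costs $-1$ and leads to a state $\xi$ with $\Pr(\xi=j)=2^{-j-1}$ for $j\ge0$.

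Assumption A holds, and always stopping is proper. At each integer state, the cost of *go* equals the expected decrease of the state. Using *go* for $N$ stages from $k$ therefore costs $k-E_k[i_N]$. Decomposing at the last visit to $0$ before time $N$ gives $E_0[i_N]\le\sum_{s\ge0}E[(\xi-s)^+]=2$. So this cost is at least $\min(k,N)-2$.

Under *go*, the chain on the integers is irreducible and recurrent. An improper stationary policy must therefore choose *go* at $e_\infty$, or at every $e_k$. In the first case its cost from $e_\infty$ is infinite. In the second, its $(N+1)$-stage cost from $e_*$ is at least $\sum_k\sigma_k\min(k,N)-2$, which tends to infinity. Thus statement 5 of Proposition 2 holds.

However, starting at $0$ and stopping on first reaching a state at least $K$ has total cost at most $-K$. Hence $J^*(e_0)=-\infty$. There is no bounded fixed point $J$, since one would give $J_\pi^N\ge T^N0\ge-2\|J\|$ for all $\pi$ and $N$.

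**Example 2 (Noncompact state space).** Let $S=\{1,2,\dots\}$ be discrete and exactly observed. A single control moves $k$ to $k-1$ at cost $-1$, where $0$ stands for $\Omega$. The only policy is proper, so Assumption C holds. But $J^*(e_k)=-k$, so again there is no bounded fixed point.

**Example 3 (Noncompact control space).** Let $S=\{1,2\}$, with uninformative observations, and let $U=(0,1]\cup\{\textit{stop}\}$. Stopping terminates at cost $1$. A control $u\in(0,1]$ costs $0$ in state 1 and $1$ in state 2. It moves state 1 to state 2 with probability $u$ and leaves state 2 unchanged.

A policy that never stops puts positive mass on state 2 after one stage, so its cost grows linearly. Hence Assumption C holds and $J^*(e_1)=1$. Taking $u$ small shows that $T^k0(e_1)=0$ for every $k$. Value iteration does not converge to $J^*$.

### 4.2 Two Finite Models

In both examples, $S=\{1,2\}$ and observations are uninformative.

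**Example 4 (Perfect information gives no lower bound).** The controller may stop at no cost or guess the state. A correct guess costs $-1$ and a wrong guess costs $3$. After each guess, the state is redrawn uniformly. Every guess after the first has expected cost $1$, so Assumption C holds. With perfect information, the optimal cost is $-\infty$.

**Example 5 (A proper policy can stall policy iteration).** Every stage costs $1$. The control *wait* swaps the states with probability $1/4$. The control *try* terminates with probability $1/2$, and otherwise swaps the states with probability $1/3$. Assumption C holds and $J^*\equiv2$.

Describe the information state by $y=x(\{1\})-x(\{2\})$. Waiting replaces $y$ by $y/2$, and an unsuccessful try replaces it by $y/3$. Let $E$ be the set of points $y=2^{-a}3^{-b}$ with integers $a,b\ge0$. Let $\mu_0$ wait at the points of $E$ with $a<4^b$, and try elsewhere. Every run of waits is finite, so $\mu_0$ is proper.

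Starting from $2^{-a}3^{-b}$, the process survives $k$ tries with probability $2^{-k}$. On that event it lasts at least $4^{b+k}-a$ stages. Letting $k\to\infty$ shows that $J_{\mu_0}=\infty$ on $E$. Both controls lead from $E$ back to $E$ with positive probability, so they tie in the improvement step. Policy iteration may therefore retain $\mu_0$ on $E$ forever.

## 5 Conclusions

For compact state and control spaces, under the continuity and boundedness requirements of Assumption A, Patek's two conditions characterize the problems whose Bellman equation has a unique bounded solution. In those problems a stationary optimal policy exists. Value iteration, and regularized policy iteration from a policy of bounded cost, converge uniformly and geometrically. When the cost is continuous, the worst-case rate of value iteration is the slowest rate of termination under optimal controls.

For finitely many hidden states, the conditions need only be checked on stationary policies. Example 1 shows that nonstationary policies cannot be ignored in general. Our proof obtains the margin $\delta$ by a compactness argument, and we give no bound on it in terms of the model data.
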